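# $L_1$ BANDWIDTH SELECTION FOR VARIABLE KERNEL DENSITY ESTIMATES: A PROOF BY LINEAR ALGEBRA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berlinet, Biau and Rouvière (2005) showed that a variable bandwidth can be selected from a piecewise polynomial family with an expected $L_1$ error of at most a constant times the best one in the family, plus an explicit remainder. Their proof depends on a bound from real algebraic geometry for the number of sign vectors of polynomials. We give a short proof from first principles, in which that bound is replaced by a trace inequality and a count of monomials. The theorem is recovered under the same assumptions, with no loss in any constant and with one term removed.

*Index Terms* — Variable kernel estimate, minimum distance estimate, shatter coefficient, sign vector, matrix scaling.

*AMS Classification*: 62G07.

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations with common density $f$ on $\mathbb{R}^d$. A kernel estimate of $f$ averages bumps centered at the observations, and its quality depends on the width of these bumps. Since one width seldom suits the whole space, the bandwidth is often allowed to change with the estimation point (Terrell and Scott, 1992) or with the observation (Breiman, Meisel and Purcell, 1977). A whole function must then be chosen from the data, and Devroye and Lugosi (2000) prove that no rule can compete with the best unrestricted function.

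Berlinet, Biau and Rouvière (2005, Theorem 3.1) obtain a positive result for bandwidths that are polynomial in their parameters on each cell of a partition. Their argument imports two results. The first is an oracle inequality of Devroye and Lugosi (2001, Chapter 10), which reduces the problem to bounding a shatter coefficient. The second is a bound of Bartlett, Maiorov and Meir (1998) on the number of sign vectors of a family of polynomials. This is the deep ingredient. It is a form of the theorem of Warren (1968), proved by putting the polynomials in general position and counting connected components with the help of Bézout's theorem (see Anthony and Bartlett, 1999, Chapters 7 and 8).

The proof given here uses neither result. It rests on the following observation (Lemma 5.1): *if the products of the subfamilies of $F_1,\ldots,F_s$ span a space of dimension $D$, then these functions have at most $D^2$ sign vectors.* The functions are arbitrary, and so is their domain. All we need to know about polynomials is therefore the number of monomials of bounded degree. The statistical part is also short, because the cost of holding out data follows from a one-line identity.

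Several ideas come from earlier work. Rónyai, Babai and Ganapathy (2001) count *zero* patterns by evaluating products of polynomials at one point per pattern. For signs, we need a lower bound on the rank of a matrix whose sign matrix has orthogonal rows. This bound is a special case of a theorem of Forster (2002), who proves it by putting vectors in radial isotropic position. We derive it instead in a few lines from the row and column scaling of Sinkhorn (1964, 1974), which we also prove. Scaling was used to bound ranks by Barak, Dvir, Wigderson and Yehudayoff (2011), who note a connection with Forster's work. We are not aware of an earlier statement of Lemma 5.1. Finally, the order of the count in Proposition 3.1 (cells, nonzero terms, comparisons) is that of Berlinet, Biau and Rouvière.

Section 2 describes the selection rule, and Section 3 states the theorem. Two examples follow in Section 4. All proofs are in Section 5, and they rely on none of the results cited above.

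## 2 Minimum distance selection

The rule below is due to Devroye and Lugosi (1996, 2001), building on Yatracos (1985). Consider estimates

$$f_{n,\theta}(x)=\frac1n\sum_{i=1}^nK_\theta(x,X_i),\qquad\theta\in\Theta,$$

where each $K_\theta$ is measurable and nonnegative, and $\int K_\theta(x,a)\,\mathrm{d}x<\infty$ for every $a$. Fix $1\le m<n$ and put $N=n-m$. The first $N$ observations define the candidates $f_{N,\theta}$ and the Yatracos class

$$\mathcal A_\Theta=\big\{\{x:f_{N,\theta}(x)>f_{N,\theta'}(x)\}:\theta,\theta'\in\Theta\big\}.$$

With $\mu_m$ the empirical measure of the last $m$ observations, set

$$\Delta_\theta=\sup_{A\in\mathcal A_\Theta}\Big|\int_Af_{N,\theta}-\mu_m(A)\Big|.$$

A *minimum distance estimate* is any $f_n=f_{N,\hat\theta}$ such that $\Delta_{\hat\theta}<\inf_\theta\Delta_\theta+1/n$. As is implicit in the works cited, the selected estimate and the suprema over $\mathcal A_\Theta$ are taken to be measurable.

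The shatter coefficient $\mathbf S_{\mathcal A}(s)$ of a class $\mathcal A$ is the largest number of distinct traces that its members leave on $s$ points. Splitting the points into two groups shows that $\mathbf S_{\mathcal A}(2s)\le\mathbf S_{\mathcal A}(s)^2$. We will use the following variant of the inequality of Devroye and Lugosi.

**Proposition 2.1** *If $\mathbf S_{\mathcal A_\Theta}(2m)\le S$ for all values of $X_1,\ldots,X_N$, then*

$$\mathbf E\int|f_n-f|\le5\Big(1+\frac{2m}{n-m}\Big)\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f|+4\sqrt{\frac{2\log(2S)}{m}}+\frac2n.$$

## 3 Selecting a bandwidth function

We take the model of Berlinet, Biau and Rouvière (2005). For $k=1,2$, let $\mathcal P_k$ be a family of partitions of $\mathbb R^d$ into at most $r_k$ Borel cells, and put $r=r_1r_2$. Let $\phi(x,a,\lambda)$ be a measurable function on $\mathbb R^d\times\mathbb R^d\times\mathbb R^p$ which, for fixed $(x,a)$, is a polynomial in $\lambda$ of degree at most $\ell$, where $\ell\ge1$.

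A parameter $\theta=(P_1,P_2,\underline\lambda)$ consists of two partitions $P_k=\{B_j^k\}_j\in\mathcal P_k$ and one vector $\lambda_{j_1j_2}\in\mathbb R^p$ for each $j_1\le r_1$ and $j_2\le r_2$. Thus $\Theta=\mathcal P_1\times\mathcal P_2\times\mathbb R^{rp}$. The kernel is $K(x)=c\mathbf 1_{[\|x\|\le1]}$, with $c>0$ a normalizing constant. For $(x,a)\in B^1_{j_1}\times B^2_{j_2}$, define

$$K_\theta(x,a)=\frac ch\,\mathbf 1_{[h>0,\ h\ge\|x-a\|]},\qquad h=\phi(x,a,\lambda_{j_1j_2}),\tag{3.1}$$

the value being $0$ whenever the indicator vanishes. We write $\mathbf S_{\mathcal P}$ for the shatter coefficient of the class of all products $B^1\times B^2$ in which $B^k$ is a cell of some partition in $\mathcal P_k$.

**Proposition 3.1** *For every $s\ge1$ and all values of $X_1,\ldots,X_N$,*

$$\mathbf S_{\mathcal A_\Theta}(s)\le\mathbf S_{\mathcal P}(sN)^{2r}\binom{2sN\ell+2rp}{2rp}^4.$$

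Together, the two propositions give the main result.

**Theorem 3.1** *Suppose that, for all $(a,\lambda)\in\mathbb R^d\times\mathbb R^p$,*

$$\int\frac{\mathbf 1_{[\phi(x,a,\lambda)>0]}}{\phi(x,a,\lambda)}\,K\Big(\frac{x-a}{\phi(x,a,\lambda)}\Big)\,\mathrm dx<\infty.$$

*Then, for $1\le m\le n/2$, every minimum distance estimate satisfies*

$$\mathbf E\int|f_n-f|\le5\Big(1+\frac{2m}{n-m}\Big)\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f|+8\sqrt{\frac Lm}+\frac2n,\tag{3.2}$$

*where*

$$\begin{aligned}L={}&\big(1+(2+4p)r_1r_2\big)\log2+4r_1r_2p\log\ell+2r_1r_2\log\mathbf S_{\mathcal P}\big(m(n-m)\big)\\&+2r_1r_2p\log\big[(m(n-m)+1)(2(n-m)-1)(m+1)\big].\end{aligned}$$

The inequality of Berlinet, Biau and Rouvière has the same $L$, an additional $8\sqrt{m/n}$ inside the first parenthesis, and $5/n$ in place of $2/n$. It therefore follows from (3.2).

For fixed $r$ and $p$, the binomial factor in Proposition 3.1 grows like the square of the corresponding factor in their shatter bound. This costs nothing in the theorem. Their deviation term is $8\sqrt{\log(2\mathbf S_{\mathcal A_\Theta}(m))/m}$, which amounts to replacing $\mathbf S_{\mathcal A_\Theta}(2m)$ by $\mathbf S_{\mathcal A_\Theta}(m)^2$ in Proposition 2.1. We avoid that squaring by counting directly on $2m$ points.

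## 4 Examples

**Example 1** Suppose that all cells are rectangles. The products $B^1\times B^2$ are then rectangles of $\mathbb R^{2d}$, so $\mathbf S_{\mathcal P}(s)\le(s+1)^{4d}$. For fixed $d,r,p,\ell$ and $m=\lfloor n/\log n\rfloor$, inequality (3.2) reads

$$\mathbf E\int|f_n-f|\le\Big(5+\mathrm O\Big(\frac1{\log n}\Big)\Big)\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f|+\mathrm O\Big(\frac{\log n}{\sqrt n}\Big).$$

The earlier bound has $5+\mathrm O(1/\sqrt{\log n})$ as its leading factor.

**Example 2** In dimension $d>1$, one may prefer the normalization $c/h^d$ to $c/h$ in (3.1). In the proof of Proposition 3.1, this only multiplies the degrees of the denominators by $d$. Under the corresponding integrability condition, Theorem 3.1 thus holds with $d\ell$ in place of $\ell$.

## 5 Proofs

We begin with the lemma announced in the introduction. For matrices, $\|\cdot\|$ denotes the Euclidean operator norm.

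**Lemma 5.1** *Let $F_1,\ldots,F_s$ be real functions on a set $\Omega$. Suppose that the products $F_T=\prod_{t\in T}F_t$, for $T\subset\{1,\ldots,s\}$ and with $F_\emptyset=1$, span a space of dimension at most $D$. Then the vector $(\mathbf 1_{[F_1>0]},\ldots,\mathbf 1_{[F_s>0]})$ takes at most $D^2$ values on $\Omega$.*

**Proof** Choose points $\omega_1,\ldots,\omega_M$, one for each value. Subtracting a small positive constant from every $F_t$ preserves the vectors at these points, and the new products are linear combinations of the old ones. We may thus assume that each $F_t(\omega_j)$ is nonzero, with sign $e_{jt}=\pm1$.

The $M\times2^s$ matrix $G=(F_T(\omega_j))_{j,T}$ has rank at most $D$ and no zero entry. Let $H$ be the matrix of the signs of its entries. Since the points have distinct sign vectors,

$$(HH^\top)_{jk}=\sum_T\prod_{t\in T}e_{jt}e_{kt}=\prod_{t=1}^s(1+e_{jt}e_{kt})=2^s\,\mathbf 1_{[j=k]}.$$

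Hence $\|H\|=2^{s/2}$.

Multiplying the rows and columns of $G$ by positive weights $u_j$ and $v_T$ changes neither its rank nor $H$. Subject to $\prod_ju_j=\prod_Tv_T=1$, choose the weights to minimize

$$\sigma=\sum_{j,T}u_jv_T|G_{jT}|.$$

The minimum is attained. Indeed, $\sigma\ge\min|G_{jT}|\cdot\max u_j\cdot\max v_T$ and both maxima are at least $1$, so a bound on $\sigma$ bounds the weights above, and the constraints then bound them away from zero.

Replace $G$ by the rescaled matrix. The row sums of $(|G_{jT}|)$ all equal $\sigma/M$: if two of them were $a\ne b$, multiplying those rows by $\sqrt{b/a}$ and $\sqrt{a/b}$ would lower their total to $2\sqrt{ab}$. Likewise, the column sums all equal $\sigma/2^s$. For unit vectors $\xi$ and $\zeta$, the Cauchy–Schwarz inequality now gives

$$|\xi^\top G\zeta|^2\le\Big(\sum_{j,T}|G_{jT}|\,\xi_j^2\Big)\Big(\sum_{j,T}|G_{jT}|\,\zeta_T^2\Big)=\frac{\sigma^2}{M2^s}.$$

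Thus $\|GH^\top\|\le\|G\|\,\|H\|\le\sigma/\sqrt M$. As $GH^\top$ has at most $D$ nonzero eigenvalues, counted with multiplicity,

$$\sigma=\operatorname{tr}(GH^\top)\le\frac{D\sigma}{\sqrt M},$$

that is, $M\le D^2$. ■

**Proof of Proposition 3.1** Fix the values $x_1,\ldots,x_N$ of the observations, and points $y_1,\ldots,y_s$. We must count the vectors $(\mathbf 1_{[F_t>0]})_{t\le s}$ as $(\theta,\theta')$ varies, where

$$F_t=\sum_{i=1}^NK_\theta(y_t,x_i)-\sum_{i=1}^NK_{\theta'}(y_t,x_i).$$

These expressions contain $2sN$ terms in all. Let $V$ be the space of polynomials of degree at most $2sN\ell$ in $(\underline\lambda,\underline\lambda')\in\mathbb R^{2rp}$. Its dimension is $D=\binom{2sN\ell+2rp}{2rp}$.

The index $(j_1,j_2)$ used by each term is determined by the traces of the $2r$ product cells of $\theta$ and $\theta'$ on the $sN$ pairs $(y_t,x_i)$. (If a partition has fewer than $r_k$ cells, repeat its last cell, and assign each point to the first cell containing it.) There are thus at most $\mathbf S_{\mathcal P}(sN)^{2r}$ assignments of indices. Fix one. Each term now has the form $\pm(c/h)\mathbf 1_{[h>0,\,h\ge\delta]}$, with a fixed number $\delta\ge0$ and a fixed polynomial $h(\underline\lambda,\underline\lambda')$ of degree at most $\ell$.

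Whether such a term is nonzero is determined by $\mathbf 1_{[g>0]}$, where $g=h$ if $\delta=0$, and $g=\delta-h$ otherwise. The product of any subfamily of these $2sN$ polynomials $g$ lies in $V$. By Lemma 5.1, there are at most $D^2$ possible sets of nonzero terms. Fix one, and let $\Omega\subset\mathbb R^{2rp}$ be the set on which it occurs.

Let $Q_t$ be the product of the denominators $h$ of the nonzero terms of $F_t$. On $\Omega$ we have $Q_t>0$, and both $Q_t$ and $Q_tF_t$ are polynomials of degree at most $2N\ell$. So every product $\prod_{t\in T}F_t$ is, on $\Omega$, an element of $V$ divided by the fixed function $Q_1\cdots Q_s$. By Lemma 5.1, at most $D^2$ vectors $(\mathbf 1_{[F_t>0]})_{t\le s}$ occur on $\Omega$. The total is at most $\mathbf S_{\mathcal P}(sN)^{2r}D^4$. ■

**Proof of Proposition 2.1** We start with the comparison argument of Yatracos (1985) and Devroye and Lugosi (2001). Fix $\theta$ with $\mathbf E\int|f_{n,\theta}-f|<\infty$; if there is none, there is nothing to prove. The sets $A=\{f_n>f_{N,\theta}\}$ and $A'=\{f_{N,\theta}>f_n\}$ belong to $\mathcal A_\Theta$, so

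$$\int|f_n-f_{N,\theta}|=\int_A(f_n-f_{N,\theta})+\int_{A'}(f_{N,\theta}-f_n)\le2(\Delta_{\hat\theta}+\Delta_\theta)\le4\Delta_\theta+\frac2n.$$

Put $\Delta=\sup_{A\in\mathcal A_\Theta}|\int_Af-\mu_m(A)|$. Then $\Delta_\theta\le\int|f_{N,\theta}-f|+\Delta$, and therefore

$$\int|f_n-f|\le5\int|f_{N,\theta}-f|+4\Delta+\frac2n.\tag{5.1}$$

To pass from $N$ to $n$ observations, let $W_k=\sum_{i\le k}\big(K_\theta(x,X_i)-f(x)\big)$. The summands are i.i.d. They are integrable for almost every $x$, because $K_\theta\ge0$ and $\mathbf E\int f_{n,\theta}<\infty$. For such $x$,

$$W_N=\mathbf E\{W_n\mid X_1,\ldots,X_N\}-\frac mn\,\mathbf EW_n,$$

whence $\mathbf E|W_N|\le(1+m/n)\,\mathbf E|W_n|$. Dividing by $N$ and integrating over $x$ gives

$$\mathbf E\int|f_{N,\theta}-f|\le\Big(1+\frac{2m}{n-m}\Big)\mathbf E\int|f_{n,\theta}-f|.\tag{5.2}$$

It remains to bound $\mathbf E\Delta$, by the symmetrization of Vapnik and Chervonenkis (1971). Condition on $X_1,\ldots,X_N$. Let $Y_1,\ldots,Y_m$ be the remaining observations, $Y_1',\ldots,Y_m'$ an independent copy, and $\varepsilon_1,\ldots,\varepsilon_m$ independent uniform signs. Jensen's inequality and the symmetry between $Y_i$ and $Y_i'$ give

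$$m\,\mathbf E\Delta\le\mathbf E\sup_{A\in\mathcal A_\Theta}\Big|\sum_{i=1}^m\varepsilon_i\big(\mathbf 1_A(Y_i)-\mathbf 1_A(Y_i')\big)\Big|.$$

Given the $2m$ points, the supremum is a maximum $Z$ of at most $2S$ sums $\sum_i\varepsilon_ib_i$ with $|b_i|\le1$. For $\tau>0$,

$$e^{\tau\mathbf EZ}\le\mathbf Ee^{\tau Z}\le2S(\cosh\tau)^m\le2Se^{m\tau^2/2}.$$

Taking $\tau=\sqrt{2\log(2S)/m}$ yields $\mathbf E\Delta\le\sqrt{2\log(2S)/m}$. Insert this bound and (5.2) into the expectation of (5.1), and take the infimum over $\theta$. ■

**Proof of Theorem 3.1** By assumption, each $K_\theta(\cdot,a)$ is bounded by a sum of $r$ integrable functions, so Proposition 2.1 applies. Only the constants remain to be compared. With $C=4\ell^2(mN+1)(2N-1)(m+1)$, the definition of $L$ reads

$$e^L=2^{1+2r}\,\mathbf S_{\mathcal P}(mN)^{2r}\,C^{2rp}.$$

Put $\nu=mN\ell$. Since $N\ge m\ge1$, we have $(2N-1)(m+1)\ge2mN$, and so

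$$C\ge8\nu(\nu+1)\ge8\nu^2+6\nu+1=\binom{4\nu+2}{2}.$$

A monomial of degree at most $4\nu$ in $2rp$ variables is a product of $rp$ such monomials in two variables each. Hence $\binom{4\nu+2rp}{2rp}\le C^{rp}$. Proposition 3.1 with $s=2m$, together with $\mathbf S_{\mathcal P}(2mN)\le\mathbf S_{\mathcal P}(mN)^2$, now gives

$$\mathbf S_{\mathcal A_\Theta}(2m)\le\mathbf S_{\mathcal P}(mN)^{4r}\,C^{4rp}\le\tfrac12e^{2L}.$$

Proposition 2.1 with $S=\frac12e^{2L}$ is exactly (3.2). ■
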